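# A Short Proof of the Quasi-Oracle Bound for Structured Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the quasi-oracle guarantee of Kaddour et al. for the generalized Robinson decomposition. We give a short proof which (i) uses only Pythagoras' theorem, second moments and convexity, (ii) applies to every nondecreasing norm penalty, and (iii) needs neither overlap nor uniform consistency of the propensity estimate. The main observation is that nuisance error acts on the loss like a small convex penalty.

## 1 Introduction

Many decisions require knowing how the effect of a treatment varies across individuals, and the treatment is often a structured object such as a molecule or a text. Kaddour et al. [1] estimate such *conditional average treatment effects* (CATEs) by extending the Robinson decomposition [3] and the R-learner [2] to treatment features. Their main theorem states that, in a fixed finite basis, nuisance estimates converging faster than $n^{-1/4}$ yield the oracle regret $\widetilde O(n^{-1/(1+p)})$ for arbitrarily small $p>0$.

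Their proof follows [2]. It imports an isomorphism theorem for kernel regression [4], and then bounds five error terms uniformly over a hierarchy of balls. We show that none of this machinery is needed. Our contributions are:

- **A splitting of the loss:** One orthogonal projection writes the feasible loss exactly as a near-oracle loss plus a small nonnegative convex function. No cross terms remain.
- **A one-point comparison:** Testing the estimator against a single point of zero regret finishes the proof, whether or not the coefficients are identified.
- **A stronger guarantee:** We recover the theorem of [1] with two hypotheses removed. For small penalties, the regret improves to $O_P(1/n)$.

## 2 Related Work

The nearest short argument is the analysis of partially linear regression in double machine learning [5], which expands the normal equations and inverts the residual covariance matrix. It does not give the theorem of [1], for two reasons: (i) the hypotheses of that theorem allow this matrix to be singular, as it is whenever a treatment feature is constant; (ii) the estimator of [1] carries a penalty, which need not be convex.

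Zhang et al. [6] point out this singularity for continuous treatments. They treat it by matrix perturbation theory, for a quadratic penalty and under positivity and sup-norm conditions. Foster and Syrgkanis [7] obtain fourth-order dependence on the nuisance error for general orthogonal losses, without requiring identification. Their analysis of empirical risk minimization uses local Rademacher complexities. Both papers reach nonparametric classes, which we do not.

Our ingredients are classical. Splitting a least-squares criterion by a projection goes back to Frisch and Waugh [8], and orthogonal decompositions are also used for partially linear models [9]. The trace bound (7) is the usual variance calculation for a hat matrix. Mixing a point with an interior point is the device behind S. M. Robinson's error bound for convex programs [10]. What we add is the choice to project onto the span of the *nuisance errors*, combined with that device. The proof invokes no result from these papers.

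## 3 Preliminaries

### 3.1 Conditional Average Treatment Effects (CATEs)

We observe $n$ independent copies $(X_i,T_i,Y_i)$ of covariates $X$, a treatment $T$ and a real outcome $Y$. Let $f^*(x,t)\triangleq\mathbb E[Y\mid X=x,T=t]$. Under the usual identification conditions, the CATE is $\tau(t',t,x)=f^*(x,t')-f^*(x,t)$. Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices.

**Assumption 1** (Finite basis). For fixed, known features $\alpha(x)\in\mathbb R^{d_\alpha}$ and $\beta(t)\in\mathbb R^{d_\beta}$, there is a matrix $\Theta^*$ with $f^*(x,t)=\alpha(x)^\top\Theta^*\beta(t)$.

**Assumption 2** (Boundedness). The features $\alpha,\beta$ are bounded, and $Y$ is almost surely bounded.

### 3.2 Generalized Robinson Decomposition

The nuisance functions are the mean outcome $m(x)\triangleq\mathbb E[Y\mid X=x]$ and the propensity features $e(x)\triangleq\mathbb E[\beta(T)\mid X=x]$. Put $\varepsilon\triangleq Y-f^*(X,T)$. Assumption 1 gives $m=\alpha^\top\Theta^*e$, and hence

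$$Y-m(X)=\alpha(X)^\top\Theta^*\big(\beta(T)-e(X)\big)+\varepsilon. \tag{1}$$

The population loss and the regret are

$$L(\Theta)\triangleq\mathbb E\Big[\big\{Y-m(X)-\alpha(X)^\top\Theta(\beta(T)-e(X))\big\}^2\Big],\qquad R(\Theta)\triangleq L(\Theta)-L(\Theta^*).$$

As in the proofs of [1, 2], the nuisances are *cross-fitted*. The indices are split in advance into a fixed number of folds $I_1,\dots,I_Q$, and the estimates $\widehat m_q,\widehat e_q$ are trained independently of the observations in $I_q$.

**Assumption 3** (Nuisance rates). For each $q$ and a fresh draw of $X$,

$$\mathbb E\Big[\{\widehat m_q(X)-m(X)\}^2+\|\widehat e_q(X)-e(X)\|^2\ \Big|\ \widehat m_q,\widehat e_q\Big]=O_P(a_n^2).$$

By Markov's inequality, this holds in particular if the unconditional expectation is $O(a_n^2)$.

The feasible loss and the estimator are

$$\widehat L_n(\Theta)\triangleq\frac1n\sum_{q=1}^Q\sum_{i\in I_q}\big\{Y_i-\widehat m_q(X_i)-\alpha(X_i)^\top\Theta(\beta(T_i)-\widehat e_q(X_i))\big\}^2,$$

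$$\widehat\Theta_n\in\operatorname*{arg\,min}_\Theta\big\{\widehat L_n(\Theta)+\Lambda_n(\|\Theta\|)\big\}. \tag{2}$$

The penalty may take the value $+\infty$, so (2) includes minimization over a ball.

## 4 The Quasi-Oracle Error Bound

### 4.1 Main result

**Theorem 1.** *Suppose Assumptions 1–3 hold, and fix $c>\|\Theta^*\|$. Let $\Lambda_n:[0,\infty)\to[0,\infty]$ be nondecreasing, with $\Lambda_n(c)<\infty$ for large $n$. Then every estimator satisfying (2) obeys*

$$\boxed{R(\widehat\Theta_n)=O_P\big(n^{-1}+a_n^4+\Lambda_n(c)\big).} \tag{3}$$

*In particular, let $p>0$ and $r_n=n^{-1/(2(1+p))}$. If $a_n=O(n^{-\kappa})$ with $\kappa\ge1/4$ and $\Lambda_n(c)=\widetilde O(r_n^2)$, then $R(\widehat\Theta_n)=\widetilde O_P(r_n^2)$.* (Proof in Appendix A.)

A tilde hides powers of $\log n$. As in [1], the bound holds with probability at least $1-\epsilon$ for large $n$, with a constant depending on $\epsilon$.

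### 4.2 Recovering the original theorem

The proof in [1] calibrates the penalty by

$$\rho_n(t)=U\{1+\log n+\log\log(t+\mathrm e)\}\left(\frac{(t+1)^p\log n}{\sqrt n}\right)^{2/(1+p)},$$

where $U$ is a constant. This function is increasing in $t$. For any positive multiple of it, and $\kappa>1/4$, Theorem 1 gives

$$R(\widehat\Theta_n)=O_P\Big((\log n)^{\frac{3+p}{1+p}}\,n^{-\frac1{1+p}}\Big).$$

This is the oracle bound of [1], including the power of the logarithm. The minimization may run over all matrices, over the ball of radius $\log n$, or over a fixed ball with $\Theta^*$ in its interior.

Larger penalties are also permitted in [1]. The bound obtained there, like (3), is then proportional to the penalty at a fixed radius, so a "properly chosen" penalty is one for which this value is $\widetilde O(r_n^2)$. Theorem 1 covers these penalties too.

The theorem of [1] further assumes overlap in the features and uniform consistency of $\widehat e$, and it needs a lower bound on the penalty. We use none of these. Cross-fitting appears in the proof of [1] rather than in the statement, and it cannot simply be omitted (Appendix B).

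## 5 Limitations and Future Work

As in [1], the basis is fixed and the constants depend on the distribution. Ours involve the smallest positive eigenvalue of the residual covariance matrix. Growing or learned bases would require control of this eigenvalue. Also, overlap is unnecessary for the regret bound but still matters for its causal interpretation: small regret need not give accurate effects for treatments that a subpopulation never receives.

## 6 Conclusion

The quasi-oracle guarantee follows from two facts: (i) after one projection, nuisance error contributes a nonnegative convex term of size $a_n^2+n^{-1}$ to the loss, and (ii) such a term costs only the square of its size in regret.

## References

[1] J. Kaddour, Y. Zhu, Q. Liu, M. J. Kusner and R. Silva. Causal effect inference for structured treatments. *NeurIPS*, 2021. arXiv:2106.01939.

[2] X. Nie and S. Wager. Quasi-oracle estimation of heterogeneous treatment effects. *Biometrika* 108, 2021.

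[3] P. M. Robinson. Root-N-consistent semiparametric regression. *Econometrica* 56, 1988.

[4] S. Mendelson and J. Neeman. Regularization in kernel learning. *Annals of Statistics* 38, 2010.

[5] V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, 2018.

[6] Y. Zhang, D. Kong and S. Yang. Towards R-learner with continuous treatments. arXiv:2208.00872, 2022.

[7] D. J. Foster and V. Syrgkanis. Orthogonal statistical learning. *Annals of Statistics* 51, 2023.

[8] R. Frisch and F. V. Waugh. Partial time regressions as compared with individual trends. *Econometrica* 1, 1933.

[9] P. Müller and S. van de Geer. The partial linear model in high dimensions. arXiv:1307.1067, 2013.

[10] S. M. Robinson. An application of error bounds for convex programming in a linear space. *SIAM Journal on Control* 13, 1975.

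## A Quasi-Oracle Rates

### A.1 Problem set-up

Identify $\Theta$ with the vector $\theta\in\mathbb R^d$ of its entries, where $d=d_\alpha d_\beta$, so that $\alpha^\top\Theta\beta=(\alpha\otimes\beta)^\top\theta$. Define

$$Z\triangleq\alpha(X)\otimes(\beta(T)-e(X)),\qquad\Sigma\triangleq\mathbb E[ZZ^\top].$$

Both $\varepsilon$ and $Z$ are bounded, with $\mathbb E[\varepsilon\mid X,T]=0$ and $\mathbb E[Z\mid X]=0$. By (1),

$$R(\theta^*+\delta)=\mathbb E[(\varepsilon-Z^\top\delta)^2]-\mathbb E[\varepsilon^2]=\delta^\top\Sigma\delta. \tag{4}$$

If $\Sigma=0$ there is nothing to prove. Otherwise, let $\sigma$ be the smallest positive eigenvalue of $\Sigma$, and let $P$ be the orthogonal projection onto its range. Since $\mathbb E\|(I-P)Z\|^2=\operatorname{tr}((I-P)\Sigma)=0$, we have $PZ=Z$ almost surely. Finally, put $\ell\triangleq c-\|\theta^*\|>0$.

### A.2 Proof strategy

As vectors in $\mathbb R^n$, the nuisance errors lie in a subspace of bounded dimension, and the oracle residuals have almost no component in it. Lemma 2 splits the loss along this subspace. We then compare $\widehat\theta_n$ with a point of zero regret, chosen so that convexity controls the part of the loss that contains the nuisance errors.

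### A.3 Splitting the feasible loss

**Lemma 2.** *Almost surely, $\widehat L_n(\theta^*+\delta)=F(\delta)+G(\delta)$ for all $\delta$, where:*

1. *$F(\delta)=F(P\delta)$, and $F(\delta)=F(0)-2g^\top\delta+\delta^\top A\delta$ with $\|g\|+\|A-\Sigma\|=O_P(n^{-1/2})$;*
2. *$G$ is convex and nonnegative, and $\gamma\triangleq\max_{\|\delta\|\le\ell}G(\delta)=O_P(n^{-1}+a_n^2)$.*

*Proof.* Collect the oracle residuals and the nuisance errors in two $n\times(d+1)$ matrices $V$ and $W$. For $i\in I_q$, their rows are

$$V_i\triangleq(\varepsilon_i,\ Z_i),\qquad W_i\triangleq\big(m(X_i)-\widehat m_q(X_i),\ \ \alpha(X_i)\otimes(e(X_i)-\widehat e_q(X_i))\big).$$

Write $b(\delta)\triangleq(1,-\delta)\in\mathbb R^{d+1}$. By (1),

$$\widehat L_n(\theta^*+\delta)=\tfrac1n\|Vb(\delta)+Wb(\theta^*+\delta)\|^2. \tag{5}$$

Let $V^{(q)},W^{(q)}$ be the submatrices with rows in $I_q$. Let $\Pi_q$ be the orthogonal projection onto the column space of $W^{(q)}$, and let $\Pi$ be block diagonal with blocks $\Pi_q$. Then $\Pi W=W$, so Pythagoras' theorem turns (5) into

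$$\widehat L_n(\theta^*+\delta)=\underbrace{\tfrac1n\|(I-\Pi)Vb(\delta)\|^2}_{=:F(\delta)}+\underbrace{\tfrac1n\|\Pi Vb(\delta)+Wb(\theta^*+\delta)\|^2}_{=:G(\delta)}. \tag{6}$$

Fix $q$, and let $\mathbb E_q$ denote expectation given $\widehat m_q$, $\widehat e_q$ and $(X_i)_{i\in I_q}$. Under this conditioning, $\Pi_q$ is fixed and has rank at most $d+1$. The rows $V_i$, $i\in I_q$, are independent, centered, and bounded in norm by a constant $B$. Thus only the diagonal terms survive in

$$\mathbb E_q\|\Pi_qV^{(q)}\|^2=\sum_{i,j\in I_q}(\Pi_q)_{ij}\,\mathbb E_q\langle V_i,V_j\rangle\le B^2\operatorname{tr}\Pi_q\le B^2(d+1). \tag{7}$$

Taking expectations and summing over the folds gives $\|\Pi V\|^2=O_P(1)$.

*Part 1.* Since $PZ_i=Z_i$, we have $Vb(\delta)=Vb(P\delta)$, so $F(\delta)=F(P\delta)$. Also, $F$ is the quadratic form in $b(\delta)$ with matrix

$$\begin{pmatrix}F(0)&g^\top\\ g&A\end{pmatrix}\triangleq\frac{V^\top V}n-\frac{(\Pi V)^\top\Pi V}n=\begin{pmatrix}\mathbb E[\varepsilon^2]&0\\0&\Sigma\end{pmatrix}+O_P(n^{-1/2}).$$

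The last step uses (7) and Chebyshev's inequality for the entries of $V^\top V/n$, which are averages of bounded i.i.d. variables.

*Part 2.* The function $G$ is the squared norm of an affine map, so it is convex and nonnegative. For $\|\delta\|\le\ell$, both $b(\delta)$ and $b(\theta^*+\delta)$ have norm at most $1+c$. Hence

$$\gamma\le2(1+c)^2\big(\|\Pi V\|^2+\|W\|^2\big)/n.$$

By Assumption 3 and the boundedness of $\alpha$, the mean of $\|W^{(q)}\|^2/n$ given $\widehat m_q,\widehat e_q$ is $O_P(a_n^2)$. The conditional Markov inequality, applied to each fold, gives $\|W\|^2/n=O_P(a_n^2)$. ∎

### A.4 From the splitting to the regret bound

*Proof of Theorem 1.* Let $\widehat\delta\triangleq\widehat\theta_n-\theta^*$ and $u\triangleq P\widehat\delta$. By (4), $R(\widehat\theta_n)=u^\top\Sigma u$, so it suffices to bound $\|u\|^2$ when $u\ne0$. Set

$$s\triangleq\frac{\|u\|}{\ell},\qquad\delta^\circ\triangleq\frac{\widehat\delta-u}{1+s}=\frac1{1+s}\,\widehat\delta+\frac s{1+s}\Big(-\frac us\Big).$$

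The first expression for $\delta^\circ$ shows that $P\delta^\circ=0$. The second writes it as a convex combination of $\widehat\delta$ and a vector of norm $\ell$. In particular, $\|\theta^*+\delta^\circ\|\le\max\{\|\widehat\theta_n\|,c\}$. By Lemma 2, and since $\Lambda_n$ is nonnegative and nondecreasing,

$$F(\delta^\circ)=F(0),\qquad G(\delta^\circ)\le G(\widehat\delta)+s\gamma,\qquad\Lambda_n(\|\theta^*+\delta^\circ\|)\le\Lambda_n(\|\widehat\theta_n\|)+\Lambda_n(c). \tag{8}$$

The objective in (2) is finite at $\theta^*$, hence at $\widehat\theta_n$, and it is no larger at $\widehat\theta_n$ than at $\theta^*+\delta^\circ$. Insert (8), cancel $G(\widehat\delta)+\Lambda_n(\|\widehat\theta_n\|)$, and use $F(\widehat\delta)=F(u)$. This leaves $F(u)-F(0)\le s\gamma+\Lambda_n(c)$, and therefore

$$u^\top Au\le\eta\|u\|+\Lambda_n(c),\qquad\eta\triangleq2\|g\|+\gamma/\ell=O_P(n^{-1/2}+a_n^2).$$

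With probability tending to one, $\|A-\Sigma\|\le\sigma/2$. On this event, because $u$ lies in the range of $\Sigma$,

$$\frac\sigma2\|u\|^2\le u^\top Au\le\frac\sigma4\|u\|^2+\frac{\eta^2}\sigma+\Lambda_n(c).$$

Thus $\|u\|^2\le4\eta^2/\sigma^2+4\Lambda_n(c)/\sigma$, which proves (3). The last claim of the theorem follows because $a_n^4=O(n^{-1})$ when $\kappa\ge1/4$. ∎

**Remark.** If $\Lambda_n$ is also convex, the last inequality in (8) holds with $s\Lambda_n(c)$ in place of $\Lambda_n(c)$. The penalty then joins $\eta$, and (3) holds with $\Lambda_n(c)^2$. For example, the ridge penalty $n^{-1/2}\|\Theta\|^2$ gives regret $O_P(1/n)$ whenever $a_n=O(n^{-1/4})$.

## B Two Examples

These examples explain the set-up and are not used in the proof. In both, $X$ is uniform on $[0,1]$, $T$ is an independent uniform sign, and $\alpha\equiv1$. The features are orthonormal and satisfy the overlap assumption of [1].

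**Overlap does not make $\Sigma$ invertible.** Take $\beta(T)=(1,T)$ and $Y=T$. Then $\theta^*=(0,1)$ and $R(\theta)=(\theta_2-1)^2$. The regret ignores $\theta_1$, so it cannot bound the $L_2$ distance between outcome functions, as the overlap lemma in the appendix of [1] asserts. Our proof avoids that step, and shows that the theorem of [1] remains true in this case.

**Cross-fitting cannot simply be omitted.** Take $\beta(T)=T$ and $Y=0$, so that $\theta^*$, $m$ and $e$ all vanish. Let $\widehat e=0$, and let $\widehat m$ equal $-T_i$ at each $X_i$ and zero elsewhere. Both estimates have zero $L_2$ error, yet $\widehat L_n(\theta)=(1-\theta)^2$. If $\Lambda_n(1)\to0$, then $\widehat\theta_n\to1$ and $R(\widehat\theta_n)\to1$.
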